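# A Strongly Polynomial Almost-Linear Time Algorithm for Optimal Transport Problems on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal transport (OT) with squared Euclidean cost between two histograms on a grid of $M$ bins. On a square planar grid, the HOT algorithm of Zhang, Gu, Yuan and Sun reaches a KKT residual of $\varepsilon$ in $O(M^{1.5}R/\varepsilon)$ flops, where $R$ measures the initial distance to a solution. We give a deterministic algorithm that returns an exactly optimal plan in $M^{1+o(1)}$ flops, for arbitrary real masses and in every fixed dimension. The count depends on no tolerance, no initial distance and no number of digits. The best earlier bound of this kind known to us is $\widetilde O(M^2)$, in the plane. The main step is an almost-linear algorithm for minimum-cost flow with polynomially bounded integer costs and real supplies. It also yields a strongly polynomial almost-linear algorithm for maximum flow.

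## I. Introduction

The Kantorovich–Wasserstein (KW) distance compares two histograms through the cheapest way of moving one onto the other. For images, the bins form a grid and the usual cost is the squared distance. The resulting linear program has $M^2$ variables. Its costs are small integers, while its masses can be any real numbers. This paper shows that it can be solved exactly with almost as few operations as are needed to read the two histograms.

### A. Related work and remaining difficulties

Auricchio et al. [2] move mass along one coordinate at a time. On a square grid this gives an equivalent flow problem with $O(M^{1.5})$ arcs. Three families of methods apply to it or to the original problem.

**Difficulties with first-order methods.** The Sinkhorn algorithm [3] and dual extrapolation [4] have iteration bounds that are polynomial in $1/\varepsilon$. Zhang et al. [1] apply Halpern acceleration to the model of [2] and solve its linear systems in closed form. Their main theorem gives $O((m^2n+mn^2)R/\varepsilon)$ flops on an $m\times n$ grid. None of these bounds covers exact solutions.

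**Difficulties with weakly polynomial methods.** Minimum-cost flow with integer data can be solved in almost-linear time [5], [6], and a recent preprint gives near-linear expected time [7]. Jacobs and Phillips [8] combine [2] and [6] to solve the grid problem exactly for masses with a bounded denominator. These bounds grow with the number of digits of the masses, so for real masses they give only approximations.

**Difficulties with strongly polynomial methods.** The algorithms of Tardos [9] and Orlin [10] have operation counts that are independent of the numbers. Geometric implementations of Orlin's algorithm take $\widetilde O(M^2)$ operations in the plane [11], [12]. The masses and their partial sums can have $\Theta(M)$ widely separated magnitudes, and each magnitude may require a search of the whole network. The same obstacle appears in maximum flow. There Orlin's bound for $n$ nodes and $m$ arcs is $O(nm)$ [13], with improvements for special classes of networks [14].

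**Table I.** Selected operation counts for a $\sqrt M\times\sqrt M$ grid.

| Algorithm | Masses | Output | Operations |
|---|---|---|---|
| HOT [1] | real | KKT residual $\le\varepsilon$ | $O(M^{1.5}R/\varepsilon)$ |
| [6] on the model of [2], see [8] | multiples of $1/Z$ | exact | $M^{1.5+o(1)}\log Z$ |
| [10] on the model of [2] | real | exact | $\widetilde O(M^{2.5})$ |
| [11], [12] | real | exact | $\widetilde O(M^2)$ |
| **This paper** | **real** | **exact** | $M^{1+o(1)}$ |

### B. Contributions

We keep a single barrier potential through all magnitudes of the data. The work at each magnitude is paid for by a decrease of this potential, and the total decrease is nearly linear in the size of the network. The results are as follows.

1. The grid OT problem with real masses is solved exactly in $M^{1+o(1)}$ flops (Theorem 1). This removes the factor $R/\varepsilon$ from the main theorem of [1] and lowers its exponent to the optimal value $1$.
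2. Minimum-cost flow with polynomially bounded integer costs and real supplies and capacities is solved in almost-linear time (Corollaries 1 and 2).
3. The main new ingredient is a recursive procedure that changes the supplies of a centered flow without scanning the network (Algorithm 2).

Several ideas are borrowed. Contracting arcs of large flow, and charging each node for logarithmically many scales, come from [9], [10]. Decreasing a barrier along minimum-ratio cycles is the method of [5]. Chen et al. [15] keep such a potential through contractions in order to maintain strongly connected components. That is the closest precedent for our analysis, and we use their data structure together with that of [16]. Shrinking an optimal face by giving nonzero cost to disjoint cycles comes from parallel matching algorithms [17], [18].

Section II reduces OT to a dual flow problem. Section III solves that problem and proves the main theorem, and Section IV concludes. Two longer proofs are in the appendices.

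**Notation.** An *operation*, or flop, is an addition, subtraction, multiplication, division or comparison of real numbers, or a standard operation on a word of logarithmic size. No floor function on reals is used. Time is the number of operations, and $\widetilde O$ hides polylogarithmic factors. The dimension $d$ is fixed, and sizes are assumed to exceed a large constant. Reciprocals, absolute values and inequalities of vectors are entrywise.

## II. Kantorovich–Wasserstein distances as network flows

### A. An equivalent model of almost-linear size

Let $\mathcal I=\prod_{j=1}^d\{0,\dots,n_j-1\}$ have $M$ points, and let $\mu^1,\mu^2$ be probability vectors on $\mathcal I$. The OT problem is

$$
\min_{\pi\ge0}\Big\{\sum_{i,k\in\mathcal I}\|i-k\|^2\pi_{ik}\ :\ \sum_k\pi_{ik}=\mu^1_i,\ \ \sum_i\pi_{ik}=\mu^2_k\Big\}. \tag{1}
$$

We refine the model of [2] by treating each coordinate one digit at a time, in the spirit of Toom–Cook multiplication.

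**Proposition 1.** In time $M2^{O(\sqrt{\log M})}$ one can build a network with $O(\sqrt{\log M})$ layers and the following properties. Its arcs join consecutive layers and have half-integer costs of magnitude $M^{O(1)}$. Its first and last layers are copies of $\mathcal I$. The distance from $i$ in the first layer to $k$ in the last is $\|i-k\|^2$.

*Proof.* Put $B=2^{\lceil\sqrt{\log_2M}\rceil}$. We first build a network $\mathcal G_h$ for the line $\{0,\dots,B^h-1\}$. The network $\mathcal G_0$ is one arc of cost zero.

For $h\ge1$, let $s=B^{h-1}$ and write $i=Is+u$ and $k=I's+v$ with $0\le u,v<s$. Take a copy of $\mathcal G_{h-1}$ for every pair $(\sigma,\chi)\in\{0,\dots,2B-2\}\times\{0,1\}$. For every $\sigma$, add the following arcs.

- Join entry $i$ to entry $u$ of the copy $(\sigma,I\bmod2)$, at cost $\frac12p^2s^2+ps(2u-s)$, where $p=2I-\sigma$.
- Join exit $v$ of the copy $(\sigma,(\sigma-I')\bmod2)$ to exit $k$, at cost $\frac12p'^2s^2-p's(2v-s)$, where $p'=\sigma-2I'$.

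A path from $i$ to $k$ with index $\sigma$ exists exactly when $e=I+I'-\sigma$ is even. We have $p=I-I'+e$ and $p'=I-I'-e$. By induction the cheapest crossing of the copy costs $(u-v)^2$, so the cheapest such path costs

$$
(i-k)^2+e^2s^2+2es(u+v-s).
$$

Since $|u+v-s|\le s$ and $e$ is even, the last two terms have a nonnegative sum. They vanish for $\sigma=I+I'$. Hence the distance is $(i-k)^2$.

The number $a_h$ of arcs satisfies $a_h\le4Ba_{h-1}+4B^{h+1}$, so $a_h\le2B\,4^hB^h$. For a line of $n\le M$ points, take $h=\lceil\log_Bn\rceil$ and delete the unused entries and exits. This uses $n2^{O(\sqrt{\log M})}$ arcs.

Finally, take $d+1$ copies of $\mathcal I$. Between copies $j-1$ and $j$, place a line network on every grid line of direction $j$. The distances add over the coordinates. ∎

Let $A$ be the incidence matrix of a network, with $+1$ at the tail and $-1$ at the head of each arc. Consider

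$$
\min\{\langle c,x\rangle: Ax=b,\ x\ge0\},\qquad \max\{\langle b,y\rangle: c-A^\top y\ge0\}. \tag{2}
$$

We call (2) an *admissible instance of size $N$* if it is feasible, has at most $N$ nodes and at most $N$ arcs, and has nonnegative integer costs bounded by a fixed polynomial in $N$. The supplies $b$ are arbitrary reals.

In the network of Proposition 1, put $b=\mu^1$ on the first layer, $b=-\mu^2$ on the last, and $b=0$ elsewhere. Path decomposition shows that (1) and (2) have the same value. Doubling the costs and adding a common constant to them does not change the optimal flows, because the network is layered. We therefore obtain an admissible instance of size $M^{1+o(1)}$.

### B. Results used from the literature

All three results below are deterministic. In Facts 2 and 3, the graph has $O(N)$ edges with polynomially bounded positive integer lengths $\ell_e$. For some $\alpha_0=N^{o(1)}$, initialization takes time $N\alpha_0$, and each update or query takes amortized time $\alpha_0$.

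**Fact 1** ([6]). Minimum-cost flow on $m$ arcs with polynomially bounded integer data can be solved in time $m^{1+o(1)}$. So can shortest paths with such lengths, negative lengths included.

**Fact 2** (the minimum-ratio cycle structure of [15], with its flow maintenance). Let the edges also carry polynomially bounded integer gradients $g_e$. Let $\varrho$ be the minimum of $\langle g,\Delta\rangle/\sum_e\ell_e|\Delta_e|$ over nonzero circulations $\Delta$. Under edge insertions and deletions, whenever $\varrho<0$, the structure holds a closed walk whose ratio of gradient to length is at most $\varrho/\alpha_0$.

The walk is represented by $N^{o(1)}$ paths in dynamic trees. One can read its gradient and length, add a multiple of it to a stored flow, and read an entry of that flow. For a threshold $\kappa$, the structure lists the edges whose stored flow has moved by more than $\kappa/\ell_e$ since they were last inserted or listed. Listing costs amortized time $\alpha_0/\kappa$ per unit of length added.

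**Fact 3** ([16]). Under edge insertions and deletions, one can maintain $\alpha_0$-approximate distances and report a corresponding path in time $\alpha_0$ per edge. For graphs of maximum degree three, one can also add and remove terminals and maintain an explicit graph $H$. It has at most $\alpha_0(k+1)$ edges when there are $k$ terminals. The distance between two terminals in $H$ is at least their true distance and at most $\alpha_0$ times it.

### C. Recovering a transport plan from dual solutions

An optimal dual solution identifies the arcs that may carry flow. Finding a flow on those arcs is still a problem with real data. The next proposition reduces it to further dual problems.

**Proposition 2.** Suppose that an optimal dual solution of every admissible instance can be found in time $N^{1+o(1)}$. Then an optimal flow can be found in time $N^{1+o(1)}$, and an optimal plan for (1) in time $M^{1+o(1)}$.

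*Proof.* Solve the dual and keep only the tight arcs. By complementary slackness the remaining instance is feasible, and all its feasible flows are optimal. Let $\nu$ be the cycle rank of its underlying undirected graph, that is, edges minus nodes plus components.

We first find $\nu/N^{o(1)}$ edge-disjoint undirected cycles. In a scratch copy, repeatedly delete nodes of degree at most one and suppress nodes of degree two. Output any component that is a single cycle. What remains has some number $p$ of edges and at most $2p/3$ nodes.

By the Moore bound [19], there is $\gamma=O(\log N)$ such that every graph on at most $N$ nodes with average degree at least $5/2$ has a cycle of length at most $\gamma$. Offer the $p$ edges one at a time to an initially empty graph with unit lengths, maintained by Fact 3. If the estimated distance between the ends of the offered edge is at most $\alpha_0\gamma$, output the cycle formed with a reported path and delete that path. Otherwise insert the edge. The final graph has girth above $\gamma$, so it has at most $5p/6$ edges. Hence we have output at least $p/(6(\alpha_0\gamma+1))$ further cycles, as required.

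Give cost $1$ to one arc of each cycle and cost $0$ to all other arcs. Solve the dual again and keep only the tight arcs. The signed cost of a cycle of tight arcs is zero, so each chosen cycle loses an arc. As the cycles are edge-disjoint, $\nu$ drops by at least their number. Feasibility is preserved. After $N^{o(1)}$ repetitions the graph is a forest, and its unique feasible flow is found by eliminating leaves.

To obtain a plan, start one packet at each source and move the packets forward layer by layer. At each node, fill the outgoing arcs in order, splitting a packet when an arc becomes full. This is the greedy rule of [1, Algorithm 1], applied to lists. Each arc causes at most one split, so the total work is $M^{1+o(1)}$. The plan costs no more than the flow and is therefore optimal. ∎

## III. A contraction algorithm for the dual problem

### A. The potential and the outer iteration

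Add a root node, joined to and from every node by arcs of cost $C=1+\sum_ec_e$. The instance was feasible, so the optimal value does not change. Let $N$ now be the number of arcs. We normalize dual vectors to vanish at the root. Every dual feasible vector then has entries of magnitude at most $C$ and slacks at most $3C$.

Fix an integral optimal dual solution $y^*$, which exists by total unimodularity. Put $z^*=c-A^\top y^*$. These two vectors are used only in the analysis.

The algorithm contracts arcs, and we will prove that every contracted arc has $z^*_e=0$. From now on, $A$ is the incidence matrix of the current contracted network, in which loops are kept. Its nodes are sets $S$ of original nodes, with supplies $b_S=\sum_{v\in S}b_v$. A *price* is a vector $y$ on these nodes that vanishes at the root. It is *feasible* if

$$
z(y):=z^*-A^\top y\ge0 .
$$

In that case $y^*+y$ is dual feasible in the original network. Hence

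$$
\langle b,y\rangle\le0,\qquad \|y\|_\infty\le2C,\qquad z(y)\le3C\qquad\text{for every feasible price }y. \tag{3}
$$

Set

$$
T=N^2,\qquad U=N^7C,\qquad \omega=\frac1{12C},\qquad \zeta=\frac1{8NC}.
$$

Let $\beta(s)=\ln(U/s)$ for $s\ge\omega$, and extend $\beta$ by its tangent line for $s<\omega$. Thus $\beta'(s)=-1/\hat s$, where $\hat s=\max\{s,\omega\}$. For a real vector $x$ on the uncontracted arcs, define

$$
\Phi(x)=\sum_e\big(z^*_ex_e+\beta(x_e)\big).
$$

We will maintain $x\le U$. Since $0\le z^*\le1/\omega$, every summand is then nonnegative.

Let $\alpha=N^{o(1)}$ be the integer given by Lemma 1 below. It depends only on $\alpha_0$. The remaining parameters are

$$
r=\Big\lceil\sqrt{\tfrac{\log N}{\log\alpha}}\Big\rceil,\quad K=\lceil N^{1/r}\rceil,\quad \Gamma=(8\alpha)^{r+2},\quad \delta=\frac{10^{-6}}{\alpha\Gamma},\quad \eta=\frac{\delta^2}{20}.
$$

Each of $K$, $\Gamma$, $1/\delta$ and $1/\eta$ is $N^{o(1)}$.

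We call $x$ *centered* if some price $y$, its *witness*, satisfies

$$
|z_e(y)\hat x_e-1|\le\delta\qquad\text{for all }e. \tag{4}
$$

A witness is feasible. By (3), a centered $x$ has $x=\hat x\ge3\omega$. Witnesses are never computed. For a centered $x$ and a vector $q$ with sum zero, put

$$
\|q\|_x=\min\Big\{\sum_e|\Delta_e|/x_e:\ A\Delta=q\Big\}.
$$

The flow $x$ is stored implicitly, together with explicit estimates $\bar x$ satisfying

$$
|\hat x_e-\bar x_e|\le\eta\bar x_e. \tag{5}
$$

Every vector $\Delta$ added by the next lemma comes with a *length*, which is a known upper bound on $\sum_e|\Delta_e|/\bar x_e$.

**Lemma 1.** Suppose that all contracted arcs have $z_e^*=0$, and that $x\le U$ whenever estimates are renewed. There is an integer $\alpha=N^{o(1)}$, $\alpha\ge2$, such that the following operations are available after $N^{1+o(1)}$ preprocessing. All times are amortized.

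1. *Maintenance.* After additions to $x$, the arcs that violate (5) can be listed and their estimates renewed, in time $N^{o(1)}$ per unit of length added. Reading or changing one entry of $x$, or contracting one arc, takes time $N^{o(1)}$.
2. *Centering step.* In time $N^{o(1)}$, either certify that $x$ is centered, or add a circulation of length between $\eta/2$ and $\eta$. In the second case $\Phi$ decreases by at least $\delta/(4\alpha)$ times that length.
3. *Routing.* Let $x$ be centered, and let $q$ have sum zero and $k$ nonzero entries. In time $kN^{o(1)}$, compute a number $\Lambda\le\alpha\|q\|_x$ and then, for any chosen $\theta>0$, add a vector $\theta\Delta$ of length $\theta\Lambda$ with $A\Delta=q$.

The proof is in Appendix A.

The outer iteration routes a growing multiple $tb$ of the supplies. Put $L=\lceil\log_2U\rceil$ and $\tau_j=2^j/(2^{L+1}-1)$ for $0\le j\le L$, so that $\sum_j\tau_j=1$. The procedure $\mathrm{Push}(p,r)$ of Section III-B increases $Ax$ by $p$ and leaves $x$ centered.

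> **Algorithm 1.** An optimal dual solution of (2).
>
> Start with $x=0$ and $t=0$.
>
> **Step 1.** Contract every arc with $\bar x_e\ge T$, then attempt a centering step. Repeat until $x$ is certified to be centered.
>
> **Step 2.** If all $b_S=0$, return any dual feasible vector that is tight on the contracted arcs.
>
> **Step 3.** Replace $t$ by $\max\{2t,\ \zeta/\max_S|b_S|\}$, where $S$ ranges over the nodes other than the root. For these nodes, let $\tilde b_S$ be $tb_S$ rounded toward zero to a multiple of $\zeta$. Choose the root entry so that $\tilde b$ has sum zero.
>
> **Step 4.** Put $q=\tilde b-Ax$. Call $\mathrm{Push}(\tau_jq,r)$ for $j=0,\dots,L$. Go to Step 1.

One execution of Step 4 is a *phase*.

### B. A fast procedure for changing the supplies

There may be about $N$ phases, so a phase cannot afford to visit every arc. By (3), adding supplies in the direction $b$ does not increase $\Phi$ to first order, apart from the centering error. This argument concerns the whole vector $b$ and fails for a single source–sink pair. All supplies must therefore advance together, even when a few arcs permit only a tiny step.

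We resolve this by applying a long step on the arcs where it is a small relative change. The flow withheld from the other arcs defines a supply vector with smaller support, which is handled recursively.

> **Algorithm 2.** $\mathrm{Push}(p,i)$, a call of *level* $i$.
>
> The flow $x$ is centered, and $p$ has sum zero and at most $K^i$ nonzero entries. If $p=0$, return. Otherwise perform the following *round* until the values of $\theta$ add up to $1$.
>
> **Step 1.** Compute $\Lambda$ for $p$ by Lemma 1. Let $\theta$ be the largest of $1,\frac12,\frac14,\dots$ with $\theta\Lambda\le\eta K^{i-1}$. If this would take the sum of the $\theta$'s above $1$, reduce it so that the sum is $1$.
>
> **Step 2.** Add $\theta\Delta$, obtaining $x'$. Call $e$ *heavy* if $|x'_e-\bar x_e|>3\eta\bar x_e$. Put $h_e=x'_e-\bar x_e$ on heavy arcs and $h_e=0$ elsewhere. Set $x\leftarrow x'-h$, and only then renew the estimates.
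>
> **Step 3.** Perform centering steps until $x$ is certified to be centered.
>
> **Step 4.** Call $\mathrm{Push}(Ah,i-1)$.

The *length of a round* is $\lambda=\theta\Lambda$, and its *light flow* is $w=\theta\Delta-h$. Note that $\lambda\le\eta K^{r-1}\le N$.

Let $x$ and $\bar x$ be the values at the start of the round. On a heavy arc, (5) gives $|w_e|\le\eta\bar x_e$ and $\theta|\Delta_e|>2\eta\bar x_e$. On any other arc, $|w_e|=\theta|\Delta_e|\le4\eta\bar x_e$. Consequently

$$
|w|\le\theta|\Delta|,\qquad |w|\le5\eta x,\qquad \sum_e\frac{|w_e|}{x_e}\le2\lambda,\qquad Aw+Ah=\theta p. \tag{6}
$$

There are fewer than $\lambda/(2\eta)$ heavy arcs. Thus $Ah$ has fewer than $\lambda/\eta\le K^{i-1}$ nonzero entries, and the recursive call is legitimate. At level $1$ there is no heavy arc. By induction on the level, $\mathrm{Push}(p,i)$ increases $Ax$ by exactly $p$.

**Proposition 3.** Suppose that a phase starts at a centered $x\le2T$. Suppose that $q$ has $k$ nonzero entries, $\|q\|_1=O(NT)$, and $\langle q,y\rangle\le1$ for all feasible prices $y$. Then $x\le U$ throughout the phase, apart from the temporary vectors $x'$. Moreover, there is a number $W\ge\frac12$ such that the phase takes time $(k+W)N^{o(1)}$ and

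$$
\Phi_{\rm end}-\Phi_{\rm start}\le2-W.
$$

The proof is in Appendix B.

### C. Overall complexity

**Proposition 4.** Algorithm 1 returns an optimal dual solution of an admissible instance in time $N^{1+o(1)}$.

*Proof.* We argue by induction along the execution, assuming that all arcs contracted so far have $z^*_e=0$.

*The hypotheses of Proposition 3.* After Step 1 we have $0<x\le2T$, so $\|Ax\|_1\le4NT$. We also have $\|Ax-tb\|_1\le2N\zeta$. Indeed, this holds initially and after each phase, and it is preserved by circulations and contractions. Hence

$$
t\|b\|_1\le4NT+1\qquad\text{after Step 1}. \tag{7}
$$

Let $t'$ be the value chosen in Step 3. Then $t'\|b\|_1\le\max\{2t\|b\|_1,2N\zeta\}$, so $\|q\|_1=O(NT)$. Also $\|q-(t'-t)b\|_1\le4N\zeta$. By (3), every feasible price satisfies $\langle q,y\rangle\le4N\zeta\cdot2C=1$.

*The number and size of the phases.* Call a node $S$ other than the root *active* if $t'|b_S|\ge\zeta$. Every phase has an active node, and $t$ at least doubles in each phase. By (7), a given set $S$ is active in only $O(\log N)$ phases. At most $2N$ different sets occur as nodes.

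The entry $q_S$ can be nonzero only if $S$ is active, is the root, or was formed since the previous phase. Hence both the number of phases and the sum of their values $k$ are $O(N\log N)$. A priority queue on $|b_S|$ finds the active nodes. Each rounding takes $O(\log N)$ operations by binary search, because $t'|b_S|/\zeta$ is polynomially bounded.

*Correctness of the contractions.* Initially $\Phi=O(N\log N)$. A phase increases $\Phi$ by at most $2$, a centering step decreases it, and a contraction deletes a nonnegative summand. Therefore $\Phi=O(N\log N)<T/2$ throughout every execution of Step 1. An arc about to be contracted has $x_e\ge T/2$ and $z^*_ex_e\le\Phi$. Thus $z^*_e<1$, and integrality gives $z^*_e=0$. This completes the induction.

*Running time.* Since $\Phi\ge0$, the numbers $W$ of all phases and the decreases of $\Phi$ in Step 1 add up to $O(N\log N)$. Lemma 1 and Proposition 3 now bound the total time by $N^{1+o(1)}$.

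*The output.* The vector requested in Step 2 exists, since $y^*$ qualifies. It solves a system of difference constraints with polynomially bounded integer data, so Fact 1 finds it. It differs from $y^*$ by a constant on each set $S$. All $b_S$ vanish, so it has the same objective value as $y^*$. ∎

Propositions 2 and 4 give the following.

**Corollary 1.** Optimal primal and dual solutions of an admissible instance of size $N$ can be computed deterministically in $N^{1+o(1)}$ operations.

Applying this to the network of Proposition 1 yields the main result.

**Theorem 1.** Fix $d\ge1$. Let $\mu^1,\mu^2$ be histograms with arbitrary real masses on a $d$-dimensional grid of $M$ bins. A deterministic algorithm computes the exact optimal value of (1), an optimal transport plan as a list of its nonzero entries, and optimal dual potentials in

$$
M^{1+o(1)}
$$

flops. The bound is uniform over all $\mu^1$ and $\mu^2$.

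*Proof.* Section II-A gives an admissible instance of size $M^{1+o(1)}$. Proposition 4 solves its dual, and Proposition 2 gives the plan and its cost. Now undo the doubling and shifting of the costs. Differences of a feasible dual vector are bounded by distances. Its restriction to the first and last layers is therefore feasible for the dual of (1), and it has the optimal value. ∎

**Remark 1.** For $d=2$, restrict the dual vector to the three copies of $\mathcal I$, and route the plan along the two coordinates. This gives optimal solutions of the reduced model solved by HOT, with the slack vector represented implicitly. Their KKT residual is zero. The exponent $1$ in Theorem 1 is optimal, since the masses must be read.

**Remark 2.** For rational input, all numbers have polynomial encoding length, so the algorithm is strongly polynomial. Indeed, the $b_S$ and the final flow values are signed sums of input numbers. Each nonzero $t$ equals $2^j\zeta/|b_S|$ for some set $S$ and some $j=O(N\log N)$. The auxiliary flows and supplies are polynomially bounded, and each operation multiplies their common denominator by at most $N^{O(1)}$.

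**Corollary 2.** A feasible minimum-cost flow problem on $m$ arcs, with polynomially bounded integer costs and arbitrary finite real capacities and supplies, can be solved deterministically in $m^{1+o(1)}$ operations. The same holds for maximum flow.

*Proof.* Replace an arc $e=(u,v)$ of capacity $\kappa_e$ by a new node of supply $-\kappa_e$. Join $u$ and $v$ to it at costs $c_e+|c_e|$ and $|c_e|$, and add $\kappa_e$ to the supply of $v$. This standard transformation gives an equivalent admissible instance. For maximum flow, give the arcs cost zero and add a return arc of cost $-1$ whose capacity is the sum of all capacities. ∎

## IV. Conclusion

The quadratic OT problem on a grid of fixed dimension has arithmetic complexity $M^{1+o(1)}$, even for exact solutions and real masses. The result is asymptotic. The algorithm is sequential, its subpolynomial factor is large, and it has not been implemented, so we make no claim against the practical performance of HOT. It remains open whether that factor can be made polylogarithmic, and whether the bound extends to supports with arbitrary real coordinates.

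## Appendix A. Proof of Lemma 1

The data structures run on the uncontracted network. Put $\ell_0=1/(N^2U)$. When an estimate is renewed, let $1/\bar x_e$ be $1/\hat x_e$ rounded to a multiple of $\ell_0$. The relative error is $O(N^{-2})$, far below $\eta$.

An uncontracted arc has length $1/\bar x_e$ and gradient $c_e-1/\bar x_e$. A contracted arc has length $\ell_0$ and gradient $c_e$, and its flow is ignored. After division by $\ell_0$, these data are polynomially bounded integers. For Fact 3 we replace each node by a tree of edges of length $\ell_0$, so that degrees are at most three. The supply of a set $S$ is placed at one of its nodes.

Any flow $\Delta$ in the contracted network extends to these graphs by sending $O(\|\Delta\|_1)$ along each of $O(N)$ edges of length $\ell_0$. Since $\bar x\le2U$, this at most doubles $\sum_e|\Delta_e|/\bar x_e$.

*Maintenance.* We use two copies of the structure of Fact 2, one with the above gradients and one with zero gradients. The vector $x$ is the sum of their stored flows and an explicit array. Both copies use the threshold $\eta/8$. When either lists an arc, we move its stored values into the array, renew its estimate, and reinsert it in all structures. Unlisted arcs still satisfy (5).

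*Centering step.* On a circulation of the uncontracted network, $c$ and $z^*$ have the same cost, and $z^*$ vanishes on contracted arcs. The gradient of a circulation is therefore $\langle z^*-1/\bar x,\Delta\rangle$, taken over the uncontracted arcs.

Suppose the first copy holds a walk of ratio at most $-\delta/(2\alpha)$. Scale it by a power of two to a length in $[\eta/2,\eta]$ and add it. Along this step $|1/\hat x_e-1/\bar x_e|\le3\eta/\bar x_e$. Hence $\Phi$ decreases by at least $\delta/(2\alpha)-3\eta\ge\delta/(4\alpha)$ times the length.

Otherwise, provided $\alpha\ge2\alpha_0$, every circulation of the contracted network satisfies

$$
\langle z^*-1/\bar x,\Delta\rangle\ge-\frac\delta2\sum_e|\Delta_e|/\bar x_e .
$$

By linear programming duality, some $y$ satisfies $|z(y)-1/\bar x|\le\delta/(2\bar x)$. With (5), this gives (4).

*Routing.* Make the support of $q$ the terminal set in Fact 3, read $H$, and remove the terminals again. Round $q$ to multiples of $\|q\|_1/N^a$, keeping its sum zero, where $a$ is a large constant. By Fact 1, find a shortest undirected flow in $H$ for the rounded vector. Compute the endpoints and amounts of a path decomposition with dynamic trees [20]. Pair the rounding remainders arbitrarily. Their cost is negligible, because distances between terminals lie between $\ell_0$ and $N^{O(1)}\ell_0$.

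We have now written $q$ as a sum of $O(\alpha_0k)$ source–sink pairs. We know an upper bound of order $\alpha_0\|q\|_x$ on the sum of their amounts times their distances.

To route a pair $(u,v)$, temporarily insert an edge from $v$ to $u$, of length $\ell_0$ and gradient $-1$, in the copy with zero gradients. Divide the returned walk by its net multiplicity on this edge. The rest of the walk is then a unit flow from $u$ to $v$, of length at most $\alpha_0(\operatorname{dist}(u,v)+\ell_0)\le2\alpha_0\operatorname{dist}(u,v)$. Add the required multiple and delete the temporary edge.

We may thus take $\Lambda$ to be $2\alpha_0$ times the known upper bound, and $\alpha=O(\alpha_0^2)$. ∎

## Appendix B. Proof of Proposition 3

The contracted network is fixed during a phase. A *state* is the centered flow at the start of the phase or after Step 3 of a round. Fix a witness for each state. We write $y,z$ for the witness and slack of a state $x$, and $y',z'$ for those of a state $x'$. Define

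$$
J(x,x')=\sum_e\frac{(x_e-x'_e)^2}{x_ex'_e}.
$$

Let $\sigma$ be a stretch of the execution. Its states are the one from which it starts and all those reached during it, recursive calls included. Let $J(\sigma)$ be the maximum of $J(x,x')$ over its states. Let $V(\sigma)$ be the total length of its rounds and centering steps, again including recursive calls. A light flow or centering step changes $\ln\hat x_e$ by at most $2/\bar x_e$ times the change in $x_e$. Hence any two states of $\sigma$ satisfy

$$
\sum_e|\ln(x_e/x'_e)|\le2V(\sigma). \tag{8}
$$

**Lemma 2.** (a) Any two states satisfy

$$
\tfrac12J(x,x')\le\langle Ax-Ax',\,y-y'\rangle+2\delta\sum_e\min\{1,|\ln(x_e/x'_e)|\}.
$$

(b) Let a round start at $x$, with length $\lambda$ and light flow $w$. For every state $x'$,

$$
\sum_e|w_e|\,\Big|z'_e-\frac1{x_e}\Big|\le6\delta\lambda+\delta J(x,x'),\qquad
\sum_e\frac{|w_e|}{x'_e}\le5\lambda+2\delta J(x,x').
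$$

*Proof.* Fix an arc. Put $\xi=x_e/x'_e$, $u=|\ln\xi|$ and $J_e=(\xi-1)^2/\xi=2(\cosh u-1)$.

(a) The inner product equals $\langle x-x',z'-z\rangle$. By (4), the arc contributes at least

$$
J_e-2\delta\sinh u\ge(1-\delta)J_e-2\delta\min\{1,u\}.
$$

(b) If $|\xi-1|\ge\delta$, then $|\xi-1|/\xi\ge\delta/2$. So in all cases $|\xi-1|\le\delta+2J_e/\delta$. By (4),

$$
|x_ez'_e-1|\le\delta+2|\xi-1|\le3\delta+4J_e/\delta .
$$

Multiply by $|w_e|/x_e$, sum over $e$, and use (6) and $20\eta=\delta^2$. This proves the first bound. The second follows from the first, together with $1/x'_e\le2z'_e$ and (6). ∎

**Lemma 3.** Let $\sigma$ consist of consecutive rounds of one level that push positive multiples of the same vector $p$, adding up to $\bar\tau p$. The last round may be unfinished. Let $\Omega=\bar\tau\max\langle p,y-y'\rangle$, with the maximum over the states of $\sigma$.

Each state $x$ of a round has a number $\tau(x)$, between the multiples pushed before and after that round, such that

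$$
\tfrac12J(x,x')\le(\tau(x)-\tau(x'))\langle p,y-y'\rangle+28\delta V(\sigma)+4r\delta J(\sigma). \tag{9}
$$

Consequently

$$
J(\sigma)\le4\Omega+112\delta V(\sigma). \tag{10}
$$

Both inequalities also hold with $rN$ in place of $V(\sigma)$.

*Proof.* Let $x^0$ be the first state of $\sigma$. We claim that every state satisfies

$$
Ax=Ax^0+\tau(x)p+\sum_j\gamma_jAw_j,\qquad 0\le\gamma_j\le1,
$$

where the $w_j$ are light flows of rounds in $\sigma$, at most one per level. This follows by induction on the level. A completed round contributes its full multiple $\theta p$. If the recursive call of the current round has advanced by $s\in[0,1]$, that round contributes

$$
Aw+s(\theta p-Aw)=s\theta p+(1-s)Aw,
$$

in addition to light flows of lower levels.

Insert this representation in Lemma 2(a). If $w_j$ comes from a round of length $\lambda_j$, then Lemma 2(b) gives

$$
|\langle Aw_j,y-y'\rangle|=|\langle w_j,z'-z\rangle|\le12\delta\lambda_j+2\delta J(\sigma).
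$$

For each of the two states there are at most $r$ such terms, and their lengths sum to at most $V(\sigma)$. With (8), this proves (9). Taking the maximum and using $4r\delta\le\frac14$ proves (10). For the last assertion, use $\lambda_j\le N$ and bound the sum in Lemma 2(a) by $N$. ∎

We now prove the proposition. Put $G(y)=1-\langle q,y\rangle$. By the hypotheses and (3), every feasible price satisfies $0\le G(y)=O(NTC)$. In particular $G(y)\le U$.

**Range and termination.** Apply the last assertion of Lemma 3 to the part of the phase executed so far. It gives $J=O(NTC)$. The phase started with $x\le2T$, so every state has $x=O(NT^2C)$.

Consider the centering in a round that starts at a state with slack $z$. While $Ax$ is fixed, $\Phi$ differs by a constant from $\sum_e(z_ex_e+\beta(x_e))$. Each summand is minimized at $1/z_e$. By (4) and (6), it is within $1$ of its minimum when centering begins. It therefore stays within $N$ of its minimum, which gives

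$$
x_e=O(N/z_e)=O(N^2T^2C)\le U .
$$

By induction along the execution, Lemma 1 remains applicable.

Each centering ends because $\Phi\ge0$. Within a call, $\Lambda\le\alpha N\|p\|_1/\omega$, so $\theta$ is bounded below in all rounds but the last. Hence the phase ends.

**Quantities to be compared.** Let $V$ be the total length in the phase, and let $D$ be the total decrease of $\Phi$ in its centering steps. For the call $\mathrm{Push}(\tau_jq,r)$, put

$$
X_j=\tau_j\max G(y),\qquad Y_j=\tau_j\min G(y),
$$

with the extrema over its states. Put $X=\sum_jX_j$, $Y=\sum_jY_j$ and $Q=3X+\delta V$. We will show that the work is controlled by $Q$, that $Q$ is controlled by $Y+D$, and that $\Phi$ drops by about $Y+D$.

**Growth through the recursion.** For a call with argument $p$, let

$$
P=\max\langle p,y-y'\rangle+\max\|p\|_x ,
$$

with both maxima over its states. Let $P_i$ be the sum of $P$ over all calls of level $i$.

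At any state, duality gives a vector $v$ with $|A^\top v|\le1/x$ and $\langle q,v\rangle=\|q\|_x$. We may take $v$ to vanish at the root. By (4), the price $y+v/2$ is feasible, so $\|q\|_x\le2G(y)$. Since $G\ge0$, it follows that $P_r\le3X$.

Now let $\rho$ be a round, with step $\theta$, of a call whose value is $P$. Lemma 1 and (10) give

$$
\lambda_\rho\le\alpha\theta P,\qquad J(\rho)\le4\theta P+112\delta V(\rho).
$$

Its recursive call has argument $\theta p-Aw$. By Lemma 2(b), the value of that call is at most

$$
\theta P+6\lambda_\rho+4\delta J(\rho)\le8\alpha\theta P+\delta V(\rho).
$$

The steps $\theta$ of a call sum to $1$, and the rounds of one level are disjoint in time. Hence $P_{i-1}+\delta V\le8\alpha(P_i+\delta V)$, and so $\sum_{i=1}^r(P_i+\delta V)\le(8\alpha)^rQ$. Summing over all rounds,

$$
\sum_\rho\big(\lambda_\rho+J(\rho)\big)\le(\alpha+112)(8\alpha)^rQ\le\Gamma Q. \tag{11}
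$$

The centering steps have total length at most $4\alpha D/\delta$. Therefore

$$
\delta V\le4\alpha D+\delta\Gamma Q. \tag{12}
$$

**Comparison of $X$ and $Y$.** By the choice of $L$, we have $X_0+X_1\le3$. For $j\ge2$, let $\sigma_j$ consist of the calls with indices $j-2$, $j-1$ and $j$. Apply Lemma 3 to $\sigma_j$ with $p=q$. Its value of $\Omega$ satisfies $\Omega_j\le8(X_{j-2}+X_{j-1}+X_j)$.

Let $x$ maximize $G$ in call $j$, and let $x'$ minimize $G$ in call $j-2$. Call $j-1$ lies between them, so $\tau(x)-\tau(x')\ge\tau_j/2$. Since $J(x,x')\ge0$, inequalities (9) and (10) give

$$
(\tau(x)-\tau(x'))\,\big(G(y)-G(y')\big)\le56\delta V(\sigma_j)+16r\delta\Omega_j .
$$

Thus $X_j\le4Y_{j-2}+112\delta V(\sigma_j)+32r\delta\Omega_j$. Summing over $j$ yields

$$
X\le3+4Y+336\delta V+768r\delta X .
$$

As $768r\delta\le\frac12$, we get $Q\le18+24Y+2017\delta V$. Insert (12) and use $2017\delta\Gamma\le\frac12$ to obtain

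$$
Q\le2\cdot10^4\,\alpha\,(1+Y+D). \tag{13}
$$

**Change of the potential.** We claim that every call with argument $p$ has a convex combination $\bar y$ of its witnesses with the following property. The light flows of the call, recursive calls included, increase $\Phi$ by at most

$$
\langle p,\bar y\rangle+\sum_\rho\big(7\delta\lambda_\rho+\delta J(\rho)\big),
$$

where $\rho$ ranges over the same rounds.

This is clear for $p=0$. Consider a round $\rho$ that starts at $x$, and let $\bar y_\rho$ be given by induction for its recursive call. By (6) and Lemma 2(b),

$$
\begin{aligned}
\Phi(x+w)-\Phi(x)&\le\langle z^*-1/x,\,w\rangle+\sum_e w_e^2/x_e^2\\
&\le\langle Aw,\bar y_\rho\rangle+\langle z(\bar y_\rho)-1/x,\,w\rangle+\delta\lambda_\rho\\
&\le\langle Aw,\bar y_\rho\rangle+7\delta\lambda_\rho+\delta J(\rho).
\end{aligned}
$$

The recursive call contributes the linear term $\langle\theta p-Aw,\bar y_\rho\rangle$. The two linear terms add up to $\theta\langle p,\bar y_\rho\rangle$. The claim follows by taking $\bar y$ to be the average of the $\bar y_\rho$ with weights $\theta$.

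For the calls of level $r$, the linear terms sum to at most $\sum_j(\tau_j-Y_j)=1-Y$. By (11), (13) and the choice of $\delta$,

$$
\Phi_{\rm end}-\Phi_{\rm start}\le1-Y-D+7\delta\Gamma Q\le2-W,\qquad W:=\tfrac12(1+Y+D).
$$

**Running time.** By (13), $V\le Q/\delta=WN^{o(1)}$. Successful centering steps and maintenance take time $VN^{o(1)}$. All other work in a round is $N^{o(1)}$ per nonzero entry of its argument $p$, and there are three cases.

- A round of level $i$ that is not the last of its call has $\lambda\ge\eta K^{i-1}/2$. So $p$ has at most $2K\lambda/\eta$ nonzero entries.
- In the last round of a recursive call, $p$ has fewer than $\lambda'/\eta$ nonzero entries, where $\lambda'$ is the length of the parent round.
- In the last round of each of the $L+1$ calls of level $r$, $p$ has $k$ nonzero entries.

The total time is therefore $(k+V)N^{o(1)}\le(k+W)N^{o(1)}$. ∎
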